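# The Distance to Attention Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Cheung, Ma, and Masatlioglu characterize when a given preference ordering represents a stochastic choice rule under attention overload. We prove a preference-free and quantitative characterization. An explicit index $\Delta$, computable in polynomial time, places the total variation distance from any choice rule to the model between $\Delta/2$ and $\Delta$, whatever the numbers of alternatives and menus. Both constants are sharp. The factor of two is also a threshold: any larger factor needs only logarithmically many observations per menu, whereas any smaller factor is NP-hard to attain and can require almost linearly many. We extend the characterization, with dimension-free constants, to every distribution of heterogeneous preferences, without assuming a list.

## 1 Introduction

This paper asks how far observed choices are from being explained by competition for attention. In the Attention Overload Model (AOM) of Cattaneo, Cheung, Ma, and Masatlioglu (2026, henceforth CCMM), a decision maker picks the best item in a random consideration set, and an item is weakly less likely to be considered in a larger menu. Their main theorem says that an ordering $\succ$ represents the data if and only if the data satisfy an axiom called $\succ$-Regularity.

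That theorem has three limitations. Its axiom refers to the unobserved ordering, so CCMM check the model and derive revealed preferences by integer programming. It concerns exact fit, and does not say whether data that nearly satisfy the axiom lie near the model. It also assumes a common preference; CCMM's characterization for heterogeneous populations requires an observed list and further restrictions on search. We address all three.

The first contribution is a characterization that needs neither a candidate ordering nor exact fit. We define an index $\Delta(\pi)$ directly from the choice rule $\pi$ and prove
$$\tfrac12\Delta(\pi)\le \operatorname{dist}(\pi)\le\Delta(\pi).$$
Here $\operatorname{dist}(\pi)$ is the smallest share of choices that one must be allowed to change in each menu to obtain an AOM. The index, the revealed-preference relation, and the sharp attention bounds are all computed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time index approximates the distance within a smaller constant factor.

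The second contribution removes the common preference. For every distribution of preferences, we give a necessary and sufficient condition for representation when preferences and attention may be arbitrarily dependent. Its largest violation again determines the distance to the model up to absolute constants. CCMM's theorem is the case of one preference and zero violation.

The third contribution concerns sampling. We give a finite-sample test of the whole homogeneous model whose error bound does not involve the number of alternatives, and we show that its rate is optimal. The factor of two reappears as the boundary between logarithmic and almost linear sample sizes.

Several ingredients come from earlier work. For deterministic choice, our preference-free axiom becomes that of Lleras, Masatlioglu, Nakajima, and Ozbay (2017). Our construction of an ordering applies the enumeration method of de Clippel and Rozen (2021), in the min–max form of Lawler (1973); see also Kempner and Levit (2003). That method, combined with CCMM's theorem, handles exact fit. The distance bounds and their optimality require different arguments. Chambers and Echenique (2025) ask when approximate axioms imply approximate representations in other areas of decision theory. Apesteguia and Ballester (2021) measure the fit of stochastic choice models by the fraction of data explained, and Akgün and Gerasimou (2026) compute the fit of deterministic attention models by constraint programming. Kashaev and Aguiar (2022) study heterogeneous preferences under a different attention restriction. Bousquet, Kane, and Moran (2019) find optimal constant approximation factors in a different problem, density estimation.

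Section 2 treats a common preference, Section 3 heterogeneous preferences, and Section 4 inference. The Appendix contains the proofs not given in the text.

## 2 Choice under Attention Overload

Let $X$ be a finite set of alternatives, $\mathcal P$ the set of strict orderings of $X$, and $\mathcal D$ any nonempty collection of nonempty menus. A *choice rule* $\pi$ assigns to each $S\in\mathcal D$ a distribution $\pi(\cdot|S)$ on $S$. An *attention rule* assigns to $S$ the distribution of a nonempty random set $\Gamma\subseteq S$. Its *attention frequency* $\phi(a|S)$ is the probability that $a\in\Gamma$.

**Assumption 1 (Attention Overload).** $\phi(a|S)\le\phi(a|T)$ whenever $a\in T\subseteq S$ and $T,S\in\mathcal D$.

An ordering $\succ$ *represents* $\pi$ if, for some attention rule satisfying Assumption 1, the $\succ$-best element of $\Gamma$ has distribution $\pi(\cdot|S)$ in every menu $S$. Let $\mathcal P_\pi$ be the set of such orderings. The rule $\pi$ is *AOM-compatible* if $\mathcal P_\pi\neq\emptyset$.

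**Definition 1 (Distance to the Model).** Let
$$\|\pi-\pi'\|=\max_{S\in\mathcal D}\max_{A\subseteq S}|\pi(A|S)-\pi'(A|S)|.$$
Then $\operatorname{dist}_\succ(\pi)$ is the minimum of $\|\pi-\pi'\|$ over the rules $\pi'$ that $\succ$ represents, and $\operatorname{dist}(\pi)=\min_{\succ}\operatorname{dist}_\succ(\pi)$.

### 2.1 Behavioral Characterization

Write $U_\succeq(a)=\{b:b\succeq a\}$ and $L_\succeq(a)=\{b:a\succeq b\}$. For $a\in T\in\mathcal D$, put
$$q(a|T)=\max_{S\in\mathcal D:\,S\supseteq T}\pi(a|S).$$
The function $q$ satisfies Assumption 1, and $q\ge\pi$. Since chosen items are considered, every representation has $\phi\ge q$. CCMM's $\succ$-Regularity is the condition $q(a|T)\le\pi(U_\succeq(a)|T)$ for all $a\in T\in\mathcal D$. Its largest violation is
$$v_\succ(\pi)=\max_{a\in T\in\mathcal D}\big[q(a|T)-\pi(U_\succeq(a)|T)\big]_+ .$$
Their Theorem 1 states that $\operatorname{dist}_\succ(\pi)=0$ if and only if $v_\succ(\pi)=0$.

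One half of a quantitative version is immediate. If $\succ$ represents $\pi'$ and $\|\pi-\pi'\|=\varepsilon$, then for observed menus with $a\in T\subseteq S$,
$$\pi(a|S)\le\pi'(a|S)+\varepsilon\le\pi'(U_\succeq(a)|T)+\varepsilon\le\pi(U_\succeq(a)|T)+2\varepsilon .$$
Hence
$$v_\succ(\pi)\le2\operatorname{dist}_\succ(\pi).\tag{1}$$

To eliminate the ordering, note that every nonempty set $A$ has a best element $a$. Considering $a$ and choosing another member of $A$ are then disjoint events. This gives a necessary condition on observables alone.

**Axiom 1 (Top Regularity).** Every nonempty $A\subseteq X$ contains an alternative $a$ such that
$$\pi(a|S)+\pi(A\setminus\{a\}|T)\le1\qquad\text{for all }T,S\in\mathcal D\text{ with }a\in T\subseteq S.$$

We measure its violation by
$$g(a,A)=\max_{T\in\mathcal D:\,a\in T}\big[q(a|T)+\pi(A\setminus\{a\}|T)-1\big]_+,\qquad
\Delta(\pi)=\max_{\emptyset\ne A\subseteq X}\ \min_{a\in A}g(a,A),$$
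where an empty maximum is zero. The function $g(a,A)$ is nondecreasing in $A$, and
$$v_\succ(\pi)=\max_{a\in X}g(a,L_\succeq(a)).\tag{2}$$

A *greedy ordering* $a_1\succ^*a_2\succ^*\cdots$ is built from the top. Set $A_1=X$, let $a_j$ minimize $g(\cdot,A_j)$ over $A_j$, and set $A_{j+1}=A_j\setminus\{a_j\}$.

**Theorem 1 (Characterization).** Let $\pi$ be any choice rule on any domain.

1. The distance to the model satisfies
$$\tfrac12\Delta(\pi)\le\operatorname{dist}(\pi)\le\Delta(\pi).$$
In particular, $\pi$ is AOM-compatible if and only if it satisfies Top Regularity.
2. For every ordering, $\tfrac12v_\succ(\pi)\le\operatorname{dist}_\succ(\pi)\le v_\succ(\pi)$.
3. Every greedy ordering satisfies $v_{\succ^*}(\pi)=\min_\succ v_\succ(\pi)=\Delta(\pi)$. One can compute $\Delta(\pi)$, $\succ^*$, and a rule represented by $\succ^*$ within $\Delta(\pi)$ of $\pi$ in $O(|X||\mathcal D|^2+|X|^2|\mathcal D|)$ arithmetic operations.

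Neither constant in part 1 can be improved.

The upper bound is the substantive half, because repairs can propagate. Lowering an offending probability in a large menu can reduce the probability of upper contour sets there. Raising a probability in a small menu can create a violation against that menu's own subsets. The proof avoids both effects. In each menu, it releases the worst choices and reassigns them to the best alternatives, never letting the share of $a$ exceed $q(a|T)$. The original function $q$ is then an attention frequency for the repaired rule.

**Example 1.** Take the data of CCMM's first example.

| Menu | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $\{a,b,c,d\}$ | 0.05 | 0.1 | 0.1 | 0.75 |
| $\{a,b,c\}$ | 0.8 | 0.2 | 0 | – |
| $\{b,c,d\}$ | – | 0.7 | 0.3 | 0 |
| $\{a,b\}$ | 0.9 | 0.1 | – | – |

The values of $g(\cdot,X)$ are $(0,0.1,0.1,0.75)$, so $a$ goes first. On $\{b,c,d\}$ they are $(0,0,0.75)$, so $b$ may go next. On $\{c,d\}$ they are $(0,0.05)$. Thus $a\succ b\succ c\succ d$ is greedy and $\Delta(\pi)=0$. ▲

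### 2.2 Revealed Preferences and Revealed Attention

Fix a tolerance $t\ge\Delta(\pi)$ and an alternative $a$. Starting from $A=X$, repeatedly delete any $b\in A\setminus\{a\}$ with $g(b,A)\le t$. Let $C_t(a)$ be the set that remains when no deletion is possible.

**Corollary 1 (Revealed Preference).** Every ordering with $v_\succ(\pi)\le t$ satisfies $L_\succeq(a)\supseteq C_t(a)$, and one such ordering attains equality. In particular, if $\pi$ is AOM-compatible, then $a\succ b$ for all $\succ\in\mathcal P_\pi$ if and only if $b\in C_0(a)\setminus\{a\}$.

We can also say exactly which sets of orderings the model can identify. The closure property below is closely related to the one defining antimatroids (Korte, Lovász, and Schrader, 1991).

**Proposition 1 (Possible Identified Sets).** A nonempty $\mathcal Q\subseteq\mathcal P$ equals $\mathcal P_\pi$ for some choice rule on $X$ if and only if $\mathcal Q$ contains every ordering $\succ$ with the following property: for each nonempty $A\subsetneq X$, the $\succ$-best element of $A$ is best in $A$ under some member of $\mathcal Q$. The choice rule can be taken on the full menu domain.

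CCMM's sharp upper bound on attention is a maximum over $\mathcal P_\pi$. Corollary 1 solves that maximization.

**Corollary 2 (Revealed Attention).** Let $\pi$ be AOM-compatible and $a\in S\in\mathcal D$. The values of $\phi(a|S)$ across all representations form the interval
$$\Big[\,q(a|S),\ \ 1-\max_{T\in\mathcal D:\,a\in T\subseteq S}\pi\big(C_0(a)\setminus\{a\}\,\big|\,T\big)\Big].$$

**Example 1 (continued).** Holding back $b$, we delete $a$ and then $c$. Since $g(d,\{b,d\})=0.45$, we get $C_0(b)=\{b,d\}$. Hence $b$ is revealed preferred only to $d$, and $\phi(b|X)$ ranges over $[0.1,0.25]$. ▲

### 2.3 Comparison to Other Measures of Fit

Theorem 1 gives $\operatorname{dist}\le\Delta\le2\operatorname{dist}$. No other tractable measure has a better constant.

**Theorem 2 (Optimality of the Index).** Fix $\rho\in[1,2)$. Given a domain and a rational choice rule $\pi$, it is NP-hard to compute a number $I$ with $\operatorname{dist}(\pi)\le I\le\rho\operatorname{dist}(\pi)$.

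The instances in the proof have incomplete menu domains.

## 3 Heterogeneous Preferences

We now allow a distribution $\tau$ on $\mathcal P$. Preferences are stable across menus, and attention overload is required only of the population as a whole.

**Definition 2 (Heterogeneous Representation).** The distribution $\tau$ *represents* $\pi$ if for every $S\in\mathcal D$ there is a random pair $(\succ,\Gamma)$, with $\emptyset\ne\Gamma\subseteq S$, such that $\succ$ has distribution $\tau$, the $\succ$-best element of $\Gamma$ has distribution $\pi(\cdot|S)$, and the frequencies $\phi(a|S)=\mathbb P(a\in\Gamma)$ satisfy Assumption 1. Let $\operatorname{dist}_\tau(\pi)$ be the distance from $\pi$ to the rules that $\tau$ represents.

A point mass gives the model of Section 2. The definition also covers the independent mixture that opens CCMM's Section 3. It covers their list models once the outside option is coded as an alternative that is always available, always considered, and ranked last. Because it assumes less than those models, it generally identifies less.

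Fix a menu $T$, a probability vector $w$ on $T$, and $u\in\mathbb R^T$. Pay a consumer $u_b$ for choosing $b$, plus $w_a$ for each $a$ that she does not prefer to her choice. Anyone who considers $a$ receives $w_a$, so the expected payment is at least $\sum_a[w_aq(a|T)+u_a\pi(a|T)]$. It cannot exceed the expected payment when each type chooses to maximize it. This proves the necessity of the next axiom.

**Axiom 2 ($\tau$-Regularity).** For every $T\in\mathcal D$, probability vector $w$ on $T$, and $u\in\mathbb R^T$,
$$\sum_{a\in T}\big[w_aq(a|T)+u_a\pi(a|T)\big]\le\sum_{\succ\in\mathcal P}\tau(\succ)\max_{b\in T}\Big\{u_b+\sum_{a\in T:\,b\succeq a}w_a\Big\}.\tag{3}$$

Let $v_\tau(\pi)$ be the supremum over $T,w,u$ of the positive part of the left side minus the right side. It is computed by one linear program per menu, with $|T||\operatorname{supp}\tau|+1$ variables. It equals $v_\succ(\pi)$ when $\tau$ is a point mass at $\succ$. Both facts follow from (6) in the Appendix.

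**Theorem 3 (Characterization with Heterogeneous Preferences).** For every domain, choice rule $\pi$, and distribution $\tau$,
$$\tfrac12v_\tau(\pi)\le\operatorname{dist}_\tau(\pi)\le\frac{3v_\tau(\pi)}{2+3v_\tau(\pi)}\le\tfrac32v_\tau(\pi).$$
In particular, $\tau$ represents $\pi$ if and only if $\pi$ satisfies $\tau$-Regularity.

The constants do not depend on the number of preference types; we do not claim that $3/2$ is sharp. The inequalities (3) are linear in $\tau$ and describe its sharp identified set. For example, $T=\{a,b\}$ with $w_a=1$, $u_a=-1$, and $u_b=0$ gives
$$\tau(\{\succ:b\succ a\})\ge q(a|\{a,b\})-\pi(a|\{a,b\}).$$
The size of a binary regularity violation therefore bounds a preference share from below.

In contrast to Section 2, the preference parameter cannot be eliminated efficiently.

**Proposition 2 (Unknown Preference Distribution).** It is NP-hard to decide whether some $\tau$ represents a given choice rule.

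## 4 Econometric Methods

We return to a common preference. Suppose that each menu $S$ yields at least $N$ independent draws from $\pi(\cdot|S)$, and let $\widehat\pi$ be the empirical choice rule. For $\alpha\in(0,1)$, put
$$r=\sqrt{\frac{\log(2|\mathcal D|/\alpha)}{2N}}.$$

The index is both a minimum over orderings and a maximum over sets. A single ordering therefore controls its estimation error in both directions, and the search over $|X|!$ rankings carries no statistical cost.

**Theorem 4 (Finite-Sample Inference).** For every $\pi$, with probability at least $1-\alpha$,
$$\tfrac12\big(\Delta(\widehat\pi)-3r\big)\le\operatorname{dist}(\pi)\le\Delta(\widehat\pi)+5r .$$
Moreover, each fixed $\succ\in\mathcal P_\pi$ satisfies $v_\succ(\widehat\pi)\le3r$ with probability at least $1-\alpha$.

For any $\varepsilon\ge0$, rejecting when $\Delta(\widehat\pi)>2\varepsilon+3r$ is thus a level-$\alpha$ test of $\operatorname{dist}(\pi)\le\varepsilon$. Its power is at least $1-\alpha$ whenever $\operatorname{dist}(\pi)>2\varepsilon+8r$. Taking $\varepsilon=0$ tests the AOM itself. If that test does not reject, Corollary 1 applied to $\widehat\pi$ with $t=3r$ lists the comparisons shared by all orderings in the confidence set. CCMM's Gaussian tests, which examine one ordering at a time, use estimated variances and may be more powerful when $X$ is small.

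The next theorem shows that neither the rate $r$ nor the factor of two can be improved. The *risk* of a test is the sum of its largest error probabilities under the null and under the alternative.

**Theorem 5 (Limits of Inference).** Suppose that each menu yields exactly $N$ draws, all independent.

1. For each $J\ge2$ there is a domain with $4J$ menus such that, if $N\ge\frac12\log J$, every test of $\operatorname{dist}(\pi)=0$ against $\operatorname{dist}(\pi)\ge\sqrt{\log J/(32N)}$ has risk at least $1-J^{-1/4}$.
2. For each $\rho\in(1,2)$ and $\gamma\in(0,1)$, there are $\varepsilon>0$ and a sequence of domains with $|\mathcal D|\le|X|\to\infty$ such that, if $N\le|X|^{1-\gamma}$, every test of $\operatorname{dist}(\pi)\le\varepsilon$ against $\operatorname{dist}(\pi)\ge\rho\varepsilon$ has risk at least $1-o(1)$.

For fixed $\rho>2$ and $\varepsilon>0$, Theorem 4 solves the problem in part 2 with $N=O(\log|\mathcal D|)$.

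## 5 Conclusion

One observable index decides whether choices are compatible with attention overload and, when they are not, measures their distance to the model within a factor of two. That factor is the best available in polynomial time and the boundary for logarithmic sample sizes. For a given preference distribution, the characterization and its stability survive arbitrary heterogeneity. The sharp constant under heterogeneity remains open, as does a comparable characterization when preferences and attention are required to be independent.

## Appendix

### A.1 Two Lemmas

A *coupling* on a menu $T$ is the distribution $\nu$ of a pair $(\succ,y)\in\mathcal P\times T$, where $y$ is the choice. The first lemma is CCMM's construction of an attention rule, applied type by type.

**Lemma 1.** Given a coupling $\nu$ and numbers $\phi(a)$, $a\in T$, there is a random $\Gamma\subseteq T$, jointly distributed with $(\succ,y)$, such that $y$ is $\succ$-best in $\Gamma$ and $\mathbb P(a\in\Gamma)=\phi(a)$ for all $a$, if and only if
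$$\nu(y=a)\le\phi(a)\le\nu(y\succeq a)\qquad\text{for all }a\in T.$$

*Proof.* Necessity holds because $y=a$ implies $a\in\Gamma$, which implies $y\succeq a$. For sufficiency, put $y$ in $\Gamma$. Add each $a\prec y$ independently with probability $(\phi(a)-\nu(y=a))/\nu(y\succ a)$, reading $0/0$ as $0$. ∎

The second lemma uses the standard serial dictatorship allocation rule.

**Lemma 2 (Reallocation).** Let $\nu$ be a coupling on $T$, and let $0\le\nu^0\le\nu$ have total mass $1-\lambda$. Suppose the caps $\kappa(a)$ satisfy $\kappa(a)\ge\nu^0(y=a)$ and $\sum_{a\in T}\kappa(a)\ge1$. Then there is a coupling $\nu'$ with the same preference marginal as $\nu$, within total variation distance $\lambda$ of $\nu$, such that for all $a\in T$,
$$\nu'(y=a)\le\kappa(a),\qquad \nu'(y\succeq a)\ge\min\{\kappa(a),\ \nu^0(y\succeq a)+\lambda\}.$$

*Proof.* Start from $\nu^0$ and take the orderings one at a time. Each ordering places its share of the removed mass $\nu-\nu^0$ on its best alternative until that alternative's total mass reaches its cap, then on its second best, and so on. All mass is placed because the caps sum to at least one. Call the result $\nu'$.

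If $a$ ends at its cap, then $\nu'(y\succeq a)\ge\kappa(a)$. Otherwise $a$ had room throughout, so no ordering placed mass below $a$, and $\nu'(y\succeq a)=\nu^0(y\succeq a)+\lambda$. Both $\nu$ and $\nu'$ dominate $\nu^0$, which gives the distance bound. ∎

### A.2 Two Constructions

The lower-bound examples are assembled from *blocks* of menus over a set $Y$ of main alternatives. Each block has two auxiliary alternatives $m,m'$ that occur in no other block, and all its menus contain $m$. Menus from different blocks are therefore never nested, so $\succ$-Regularity can be checked block by block. Whenever we specify an ordering, auxiliary alternatives go last.

**Requirement blocks.** Let $a\in B\subseteq Y$, let $p$ be a distribution on $B$, and let $\theta\in[0,1]$. The block $[a,B,p,\theta]$ has two menus. In $B\cup\{m\}$, choice follows $p$. In $B\cup\{m,m'\}$, the choice is $a$ with probability $\theta$ and $m'$ otherwise. The block's violation is $[\theta-p(U_\succeq(a))]_+$. By (1), any rule $\pi$ containing the block satisfies
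$$p(U_\succeq(a))\ge\theta-2\operatorname{dist}_\succ(\pi).\tag{4}$$
Write $[b\succ a]$ for the case $B=\{a,b\}$, $p(b)=1$, $\theta=1$. By (4), this block forces $b\succ a$ whenever $\operatorname{dist}_\succ(\pi)<1/2$.

**Budget blocks.** Take $z\in Y$, a set $G\subseteq Y\setminus\{z\}$ of $n$ *labels*, and $\delta\in(0,1/n]$. For each $x\in G$ there is a menu $T_x=\{x,z,m\}$, in which $z$ is always chosen. In the menu $S=G\cup\{z,m,m'\}$, each label has probability $\delta$ and $m'$ has the rest. An ordering *selects* $x$ if $x\succ z$. The block's violation is $\delta$ if some label is selected and zero otherwise. We use two further facts.

**(B1)** If $\succ$ selects at least $k$ labels of one block, then $\operatorname{dist}_\succ(\pi)\ge k\delta/(k+1)$.

To see this, let $\succ$ represent $\pi'$, with $\|\pi-\pi'\|=\varepsilon$. Each selected $x$ has
$$\pi'(x|S)\le\pi'(U_\succeq(x)|T_x)\le1-\pi'(z|T_x)\le\varepsilon.$$
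The probability of $k$ selected labels in $S$ thus falls by at least $k(\delta-\varepsilon)$, so $k(\delta-\varepsilon)\le\varepsilon$.

**(B2)** If $\succ$ selects exactly one label in each budget block and violates no requirement block, then $\operatorname{dist}_\succ(\pi)\le\delta/2$.

For each selected $x$, move mass $\delta/2$ from $x$ to $m'$ in $S$, and from $z$ to $x$ in $T_x$. The new rule satisfies $\succ$-Regularity, so $\succ$ represents it by CCMM's theorem.

### A.3 Proof of Theorem 1

*Part 2.* The lower bound is (1). For the upper bound, put $v=v_\succ(\pi)$ and fix $T\in\mathcal D$. Let $\nu$ couple the point mass at $\succ$ with $\pi(\cdot|T)$. Obtain $\nu^0$ by removing mass $v$, starting from the worst alternative and moving up. Then
$$\nu^0(y\succeq a)+v=\min\{\pi(U_\succeq(a)|T)+v,\ 1\}\ge q(a|T).$$
The caps $\kappa(a)=q(a|T)$ are admissible in Lemma 2 because $q\ge\pi$. The lemma gives a distribution $\pi'(\cdot|T)$ within $v$ of $\pi(\cdot|T)$ such that
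$$\pi'(a|T)\le q(a|T)\le\pi'(U_\succeq(a)|T)\qquad\text{for all }a\in T.$$
Do this in every menu. By Lemma 1, $\pi'$ is generated by $\succ$ and an attention rule with frequency $q$. Since $q$ satisfies Assumption 1, $\succ$ represents $\pi'$.

*Part 3.* Take any ordering $\succ$ and nonempty $A$, and let $a$ be $\succ$-best in $A$. By monotonicity and (2),
$$g(a,A)\le g(a,L_\succeq(a))\le v_\succ(\pi).$$
Hence $\Delta(\pi)\le\min_\succ v_\succ(\pi)$. For a greedy ordering, (2) gives
$$v_{\succ^*}(\pi)=\max_j\min_{a\in A_j}g(a,A_j)\le\Delta(\pi),\tag{5}$$
so equality holds throughout.

Comparing all pairs of menus computes $q$ in $O(|X||\mathcal D|^2)$ operations. Each of the $|X|$ greedy steps takes $O(|X||\mathcal D|)$ operations, as does the repair in part 2.

*Part 1.* Minimize part 2 over orderings and use part 3. Top Regularity is the statement $\Delta(\pi)=0$.

*Sharpness.* Take one budget block with $n$ labels and $\delta=1/(2n)$, together with $[x\succ z]$ for each label $x$. An ordering that fails to select some label has $v_\succ=1$, hence $\operatorname{dist}_\succ\ge1/2\ge\delta$. Every other ordering has $v_\succ=\delta$ and, by (B1), $\operatorname{dist}_\succ\ge n\delta/(n+1)$. Thus $\Delta=\delta$, and $\operatorname{dist}/\Delta\to1$ as $n\to\infty$. For $n=1$, (B2) gives $\operatorname{dist}=\Delta/2$. ∎

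### A.4 Proof of Corollary 1

Write $C=C_t(a)$. Every $b\in C\setminus\{a\}$ has $g(b,C)>t$. If $v_\succ(\pi)\le t$, the $\succ$-best element $b$ of $C$ has $g(b,C)\le t$. It must therefore be $a$, so $C\subseteq L_\succeq(a)$.

For attainment, rank the deleted alternatives first, in order of deletion, and continue greedily on $C$. Each greedy step has value at most $\Delta(\pi)\le t$, so the first one picks $a$. The resulting ordering has $L_\succeq(a)=C$ and, by (2), $v_\succ(\pi)\le t$. ∎

### A.5 Proof of Proposition 1

Let $\mathcal Q=\mathcal P_\pi$, and let $\succ$ have the stated property. Take observed menus with $a\in T\subsetneq S$. The set $A=T\cap L_\succeq(a)$ is a proper subset of $X$, so $a$ is best in $A$ under some $\succ'\in\mathcal P_\pi$. Then $T\cap U_{\succeq'}(a)\subseteq U_\succeq(a)$, and
$$\pi(a|S)\le\pi(U_{\succeq'}(a)|T)\le\pi(U_\succeq(a)|T).$$
The inequalities with $S=T$ are automatic, so $\succ\in\mathcal P_\pi$.

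Conversely, let $\mathcal Q$ have the closure property. Let $f(a|S)$ be the fraction of orderings in $\mathcal Q$ under which $a$ is best in $S$. Then $f(a|S)\le f(a|T)$ for $a\in T\subseteq S$. Put $Z=\{a:f(a|X)=0\}$. If $Z$ is empty, closure gives $\mathcal Q=\mathcal P=\mathcal P_f$. Otherwise set $\eta=1/|\mathcal Q|$, let $\pi=f$ on proper subsets of $X$, and let
$$\pi(\cdot|X)=(1-\eta)f(\cdot|X)+\eta\operatorname{Uniform}(Z).$$

Take $\succ\in\mathcal Q$ and $a\in T\subsetneq S$. If $S\ne X$ or $a\notin Z$, then $\pi(a|S)\le\pi(a|T)$. Otherwise $\pi(a|S)\le\eta\le\pi(U_\succeq(a)|T)$, since the $\succ$-best element of $T$ has probability at least $\eta$. Hence $\succ\in\mathcal P_\pi$.

If $\succ\notin\mathcal Q$, some nonempty $A\subsetneq X$ has a $\succ$-best element $a$ with $f(a|A)=0$. Then $a\in Z$, so $\pi(a|X)>0=\pi(U_\succeq(a)|A)$. Hence $\succ\notin\mathcal P_\pi$. ∎

### A.6 Proof of Corollary 2

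In any representation, for observed $T$ with $a\in T\subseteq S$, Corollary 1 gives
$$q(a|S)\le\phi(a|S)\le\phi(a|T)\le\pi(U_\succeq(a)|T)\le1-\pi(C_0(a)\setminus\{a\}|T).$$

For attainment, choose $\succ\in\mathcal P_\pi$ with $L_\succeq(a)=C_0(a)$. As in CCMM, let
$$\overline\phi(b|S')=\min_{T\in\mathcal D:\,b\in T\subseteq S'}\pi(U_\succeq(b)|T).$$
Both $q$ and $\overline\phi$ satisfy Assumption 1. By $\succ$-Regularity, both satisfy the inequalities of Lemma 1. The same holds for their convex combinations, whose values at $(a,S)$ fill the interval. ∎

### A.7 Proof of Theorem 2

We use the hardness of Label Cover (Arora, Lund, Motwani, Sudan, and Szegedy, 1998; Raz, 1998). For every $\eta>0$ there is an integer $n$ for which the following problem is NP-hard. The input is a graph with a nonempty relation $F_e\subseteq[n]^2$ on each edge $e=(i,j)$, where $[n]=\{1,\dots,n\}$. The task is to distinguish instances in which some labeling of the vertices satisfies every relation from those in which no labeling satisfies more than a fraction $\eta$. The idea of encoding this problem by precedence constraints is due to Goldwasser and Motwani (1997).

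Choose $k$ with $2k/(k+1)>\rho$, take $\eta<1/k^2$, and put $\delta=1/(2n^2)$. The main alternatives are $z$, labels $x_{i\ell}$ for vertices $i$ and $\ell\in[n]$, and alternatives $b_{e\ell\ell'}$ for $(\ell,\ell')\in F_e$. Use the following blocks:

- For each vertex $i$, a budget block with labels $x_{i1},\dots,x_{in}$ and the common alternative $z$.
- For each edge $e=(i,j)$ and $(\ell,\ell')\in F_e$, the blocks $[x_{i\ell}\succ b_{e\ell\ell'}]$ and $[x_{j\ell'}\succ b_{e\ell\ell'}]$.
- For each edge $e$, the block $[z,B_e\cup\{z\},p_e,1/n^2]$, where $B_e=\{b_{e\ell\ell'}:(\ell,\ell')\in F_e\}$ and $p_e$ is uniform on $B_e$.

This choice rule is constructed in polynomial time.

Suppose a labeling satisfies all edges. Rank its labels first, then the corresponding member of each $B_e$, then $z$, then the other labels, then the rest. No requirement block is violated, so $\operatorname{dist}(\pi)\le\delta/2$ by (B2).

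Now suppose $\operatorname{dist}_\succ(\pi)<k\delta/(k+1)$ for some ordering. By (4), $p_e(U_\succeq(z))>0$, so each $B_e$ has a member above $z$. That member's two labels lie above it and are therefore selected. By (B1), each vertex has fewer than $k$ selected labels. Independently give each non-isolated vertex a uniformly random selected label. Every edge is satisfied with probability at least $1/k^2>\eta$.

Instances of the second kind therefore have $\operatorname{dist}(\pi)\ge k\delta/(k+1)>\rho\delta/2$. The number $I$ distinguishes the two kinds. ∎

### A.8 Proof of Theorem 3

Fix $T$, and let $\Pi_T$ be the set of couplings with marginals $\tau$ and $\pi(\cdot|T)$. Consider the linear program that minimizes $s$ over $\nu\in\Pi_T$ subject to $s+\nu(y\succeq a)\ge q(a|T)$ for all $a\in T$. It is feasible and bounded. Its dual maximizes
$$\sum_{a\in T}\big[w_aq(a|T)+u_a\pi(a|T)\big]-\sum_\succ\tau(\succ)\xi_\succ$$
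over probability vectors $w$ and real $u,\xi$, subject to $\xi_\succ\ge u_b+\sum_{a\in T:\,b\succeq a}w_a$ for all $\succ$ and $b\in T$. Eliminating $\xi$ gives the difference between the two sides of (3). Strong duality yields
$$v_\tau(\pi)=\max_{T\in\mathcal D}\ \min_{\nu\in\Pi_T}\ \max_{a\in T}\big[q(a|T)-\nu(y\succeq a)\big]_+.\tag{6}$$

*Lower bound.* Let $\tau$ represent $\pi'$, with $\|\pi-\pi'\|=\varepsilon$. In menu $T$, the representation supplies a pair $(\succ,y')$ with
$$\mathbb P(y'\succeq a)\ge\max_{S\in\mathcal D:\,S\supseteq T}\pi'(a|S)\ge q(a|T)-\varepsilon.$$
Using a maximal coupling, draw $y$ given $y'$ so that $y\sim\pi(\cdot|T)$ and $\mathbb P(y\ne y')\le\varepsilon$. The law of $(\succ,y)$ belongs to $\Pi_T$, and $\mathbb P(y\succeq a)\ge q(a|T)-2\varepsilon$. By (6), $v_\tau(\pi)\le2\varepsilon$.

*Upper bound.* Put $v=v_\tau(\pi)$ and $\lambda=3v/(2+3v)$, so that $(1-\lambda)v=2\lambda/3$. Define
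$$\kappa(a|T)=(1-\lambda)q(a|T)+\lambda/3 .$$
This function is at most one and satisfies Assumption 1. In each menu $T$, take a minimizer $\nu$ in (6) and set $\nu^0=(1-\lambda)\nu$. Then $\nu^0(y=a)\le\kappa(a|T)$, and
$$\nu^0(y\succeq a)+\lambda\ge(1-\lambda)\big(q(a|T)-v\big)+\lambda=\kappa(a|T).$$

If $|T|\ge3$, then $\sum_a\kappa(a|T)\ge1$. Apply Lemma 2 with these caps, and set $\phi(a|T)=\kappa(a|T)$. If $|T|\le2$, apply Lemma 2 with all caps equal to one, and set $\phi(a|T)=\nu'(y\succeq a)$, which is at least $\kappa(a|T)$. In both cases
$$\nu'(y=a)\le\phi(a|T)\le\nu'(y\succeq a).$$

To check Assumption 1, let $a\in T\subsetneq S$. If $|S|\ge3$, then $\phi(a|S)=\kappa(a|S)\le\kappa(a|T)\le\phi(a|T)$. If $|S|=2$, then $T=\{a\}$ and $\phi(a|T)=1$. By Lemma 1, $\tau$ represents the rule formed by the choice marginals of the couplings $\nu'$. That rule is within $\lambda$ of $\pi$. ∎

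### A.9 Proof of Proposition 2

We reduce from graph 3-colorability, which is NP-complete (Garey and Johnson, 1979). The main alternatives are $z$ and all pairs $(i,s)$ and $(e,s)$, for vertices $i$, edges $e$, and colors $s\in\{1,2,3\}$. Form the triple $\{(i,1),(i,2),(i,3)\}$ for each vertex, and the triple $\{(i,s),(j,s),(e,s)\}$ for each edge $e=\{i,j\}$ and color $s$.

For each triple $B$, include the block $[z,B\cup\{z\},\operatorname{Uniform}(B),1]$. For each main alternative $x\ne z$, include $[x,\{x,z\},p,1]$ with $p(x)=1/3$ and $p(z)=2/3$.

Suppose $\tau$ represents this rule. In the smaller menu of a block of the first kind, $z$ is always considered and a member of $B$ is always chosen. So almost surely some member of $B$ is above $z$. In the smaller menu of a block of the second kind, $x$ is always considered and $z$ is chosen with probability $2/3$. So $x$ is above $z$ with probability at most $1/3$.

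The number of members of a triple above $z$ is thus at least one almost surely and has mean at most one. It equals one for every ordering in the support of $\tau$. For any such ordering, giving vertex $i$ the color $s$ with $(i,s)\succ z$ is a proper coloring.

Conversely, a proper coloring defines an ordering as follows. Place above $z$ exactly the pairs $(i,s)$ for which $i$ has color $s$, and the pairs $(e,s)$ for which neither endpoint of $e$ has color $s$. Let $\tau$ be uniform on the orderings obtained from the three cyclic shifts of the colors. Each ordering places exactly one member of each triple above $z$. Each main alternative $x\ne z$ is above $z$ in exactly one ordering. In every block $[a,B,p,1]$, use full attention in the smaller menu and $\Gamma=\{a\}$ in the larger. This represents the rule. ∎

### A.10 Proof of Theorem 4

The empirical distribution function of $N$ or more independent draws has uniform error above $r$ with probability at most $2e^{-2Nr^2}$ (Massart, 1990). Fix any nonrandom ordering. By a union bound over menus, with probability at least $1-\alpha$, the probability of each of its upper and lower contour sets is estimated within $r$ in every menu. On this event, each $\pi(a|S)$, and hence each $q(a|T)$, is estimated within $2r$. Therefore $v_\succ(\widehat\pi)\le v_\succ(\pi)+3r$. This proves the second claim.

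Now take the ordering to be a greedy ordering $\succ^*$ for the true $\pi$. On the corresponding event,
$$\Delta(\widehat\pi)\le v_{\succ^*}(\widehat\pi)\le\Delta(\pi)+3r.$$
By equality in (5), the maximum defining $\Delta(\pi)$ is attained at a lower contour set $A$ of $\succ^*$. For $a\in A$, the probability $\pi(A\setminus\{a\}|T)=\pi(A|T)-\pi(a|T)$ is estimated within $3r$. Hence every $g(a,A)$ with $a\in A$ is estimated within $5r$, and
$$\Delta(\widehat\pi)\ge\Delta(\pi)-5r.$$
Theorem 1 gives the first claim. ∎

### A.11 Proof of Theorem 5

*Part 1.* For $j=1,\dots,J$, use the blocks $[a_j\succ b_j]$ and $[a_j,\{a_j,b_j\},\operatorname{Uniform},\theta_j]$. If every $\theta_j=1/2$, the rule is AOM-compatible. Put $h=\sqrt{\log J/(8N)}\le1/2$. Raising one $\theta_j$ to $1/2+h$ gives $v_\succ\ge h$ for every ordering, so $\operatorname{dist}\ge h/2$.

Mix uniformly over the raised index. Under the null, the $J$ likelihood ratios are independent with mean one. The chi-squared divergence of the mixture from the null is therefore
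$$\frac{(1+4h^2)^N-1}{J}\le J^{-1/2}.$$
Their total variation distance is at most $J^{-1/4}$, which gives the risk bound.

*Part 2.* We use moment matching on geometrically spaced points, in the manner of Raskhodnikova, Ron, Shpilka, and Smith (2009). Choose integers $k$ and $s$ with $2k/(k+1)\ge\rho$ and $s>1/\gamma$.

*Step 1: two distributions of sets.* For an integer $R\ge2$, Lagrange interpolation shows that every polynomial $P$ of degree at most $s$ satisfies
$$P(0)=\sum_{j=0}^s\beta_jP(R^j),\qquad\beta_j=\prod_{0\le i\le s,\ i\ne j}\frac{R^i}{R^i-R^j}.$$
As $R\to\infty$, we have $\beta_0\to1$ and $\beta_j\to0$ for $j\ge1$. Since $\sum_j\beta_j=1$, we may put $W=\sum_j\beta_j^+=1+\sum_j\beta_j^-$.

Let $K_0$ equal $R^j$ with probability $\beta_j^+/W$. Let $K_1$ equal $0$ with probability $1/W$ and $R^j$ with probability $\beta_j^-/W$. These variables have the same first $s$ moments, and $K_0\ge1$. Fix $R$ large enough that $\mathbb P(K_1>0)\le1/(4k)$, and put $n=R^s$.

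Under prior $\sigma\in\{0,1\}$, draw independent sets $H_1,\dots,H_M\subseteq[n]$. Each has size distributed as $K_\sigma$ and is uniform given its size. A fixed set of $j\le s$ elements is contained in $H_i$ with probability $\mathbb E\binom{K_\sigma}{j}/\binom nj$, which does not depend on $\sigma$. By inclusion–exclusion, any $s$ or fewer membership indicators of $H_i$ have the same joint law under both priors.

*Step 2: the choice rules.* Put $\delta=1/(4n)$ and $\varepsilon=\delta/2$. Let $Y$ consist of $z$, an alternative $o$, and labels $x_{i\ell}$ for $(i,\ell)\in[M]\times[n]$. Use one budget block for each $i$, the block $[z\succ o]$, and the block $[z,Y,p,1/n]$. To sample from $p$, draw $(i,\ell)$ uniformly, and return $x_{i\ell}$ if $\ell\in H_i$ and $o$ otherwise. The domain does not depend on the sets $H_i$, and
$$|X|=M(n+2)+6,\qquad|\mathcal D|=M(n+1)+4.$$

Under prior 0, rank one label from each $H_i$ above $z$ and everything else below. Then $p(U_\succeq(z))=1/n$, so $\operatorname{dist}(\pi)\le\varepsilon$ by (B2).

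Under prior 1, with probability tending to one as $M\to\infty$, at most $M/(2k)$ of the sets are nonempty. On this event, suppose $\operatorname{dist}_\succ(\pi)<k\delta/(k+1)$. Then $z\succ o$, and by (B1) each budget block has fewer than $k$ selected labels. Hence
$$p(U_\succeq(z))\le\frac{M}{2k}\cdot\frac{k}{Mn}=\frac1{2n}.$$
But (4) gives $p(U_\succeq(z))>1/n-2\delta=1/(2n)$, a contradiction. Thus $\operatorname{dist}(\pi)\ge k\delta/(k+1)\ge\rho\varepsilon$ on this event.

*Step 3: indistinguishability.* Only the $N$ draws from $p$ depend on the prior. Condition on their latent pairs $(i,\ell)$, which are independent of the sets. If no index $i$ occurs more than $s$ times, Step 1 shows that the data have the same conditional law under both priors. The remaining event has probability at most
$$M\binom N{s+1}M^{-(s+1)}\le\frac{N^{s+1}}{M^s}=O\big(M^{1-\gamma(s+1)}\big)\to0.$$
The two laws of the data therefore have total variation distance $o(1)$. Together with Step 2, this shows that every test has risk at least $1-o(1)$. ∎
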